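# Private Federated Multi-task Learning without a Noise Floor: the Optimal Number of Clients Does Not Depend on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Chen and Wang analyzed differentially private federated multi-task learning under smoothness and bounded gradient diversity $\lambda$. Their theorems give convergence to a neighborhood whose radius grows with the dimension $d$ of the shared layers. We show that, for privacy of the broadcast model, the optimal radius under these assumptions is zero. Arbitrarily small error is attainable for nonconvex losses with $O(\lambda\log(1/\delta)/\varepsilon)$ clients, in every dimension, and this number is optimal.

The result degrades continuously when the diversity condition has an additive slack $\zeta$. At the optimal number of clients, the slack that can be tolerated is $\exp(-\tilde\Theta(d))$. For strongly convex objectives we give a polynomial-time method whose client requirement is logarithmic in $d$ and doubly logarithmic in the accuracy.

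## 1 Introduction

In federated multi-task learning (MTL), $M$ clients train common lower layers, and each keeps a task-specific head. The common layers are broadcast, so they must not reveal any single client. The usual protection is to add Gaussian noise to the shared gradients.

Wu, Chen and Wang [1] studied this method, called DPFedMTL. For nonconvex objectives, they bound the average squared gradient norm after $T$ steps by
$$
\frac{2\lambda ML\,(f(w^0)-f^*)}{T}+\frac{MH^2LB^2}{\lambda}+\frac{2ML}{\lambda}\Big(2H^2+\frac1{2ML}\Big)d\,(S\sigma)^2 .
$$
Here $H$ is the synchronization interval, $B$ bounds the shared gradients, and $S\sigma$ is the noise level. The last two terms do not vanish with $T$. Their convex and strongly convex theorems have similar floors. Later work improved the rates of private optimization, but the best general bounds are informative only when $M\gtrsim\sqrt d/\varepsilon$.

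The diversity assumption of [1] allows much more. It implies that a shared parameter that is nearly stationary for most clients is nearly stationary for the whole federation. The set of good solutions therefore barely changes when a small fraction of the clients is removed. We use this stability to release a solution.

Write $k=M\varepsilon/\lambda$. Let $\zeta$ be the additive slack in the diversity condition, so that $\zeta=0$ is the setting of [1]. Let $R$ bound the norm of the shared part of a solution. Our contributions are the following.

- **No noise floor (Theorem 5.1, the main result).** If $k\gtrsim\log(1/\delta)$, an $(\varepsilon,\delta)$-private algorithm attains gradient norm
$$11LR\Big(\frac{\lambda\zeta}{LR}\Big)^{\theta},\qquad \theta=\frac{1}{1+48\,d\log(5\lambda)/k},$$
for nonconvex losses. When $\zeta=0$, the error can be made arbitrarily small. Theorem 5.3 gives the corresponding convex guarantee.
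- **Lower bounds (Theorems 6.1 and 6.2).** The condition $k\gtrsim\log(1/\delta)$ is necessary. Small error also requires $\log(LR/\zeta)\gtrsim d/k^2$. At the optimal number of clients, this matches Theorem 5.1 up to factors polylogarithmic in $\lambda$ and $1/\delta$.
- **Efficient methods (Theorems 5.2 and 5.4).** For strongly convex objectives with condition number $\kappa$, $\tilde O(\lambda\kappa/\varepsilon)$ clients suffice in polynomial time. For nonconvex objectives, a first-order method attains $\tilde O(\lambda\sqrt d/(M\varepsilon))+O(\zeta)$.

The algorithm behind the main result is not computationally efficient, and it uses a trusted server. It determines what privacy itself permits.

## 2 Background and Related Work

**Differentially Private FL.** For smooth Lipschitz nonconvex losses without heads, the best upper bounds we know are $\tilde O((\sqrt d/(M\varepsilon))^{2/3})$ [2, 3] and, in exponential time, $\tilde O(d^{2/3}/(M\varepsilon))$ [4]. There is a lower bound of $\tilde\Omega(\sqrt d/(M\varepsilon))$ [2]. These results do not assume bounded diversity. We improve on them under that assumption, but not when $\zeta$ is as large as the gradients.

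The closest work is that of Asi, Chadha, Cheng and Duchi [5] on convex interpolation with quadratic growth. They reach population excess loss $\alpha$ with a sample size of order $\sqrt d/\varepsilon$ times a factor of at least $\log(1/\alpha)$. Smooth convex interpolating losses with a strongly convex average satisfy our diversity condition with $\lambda=\kappa$ and $\zeta=0$. For such finite sums, Theorem 5.4 replaces $\sqrt d\log(1/\alpha)$ by $\log d+\log\log(1/\alpha)$.

Learning with $O(\log(1/\delta)/\varepsilon)$ users is known when each user has many samples from a common distribution [6, 7]. There a single user can solve the problem alone, which need not be true here. The deletion-based evaluator of [8] applies to user-level convex optimization with $\tilde O(d^{2.5}/\varepsilon)$ users.

**Personalization.** Private training of shared and personal parameters is studied in [9] for shared representations and in [10] for convex objectives. As in those papers, the broadcast is private and each head stays with its owner.

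**Convergence Analysis of FL.** Bounded gradient diversity is used in [1, 11]. Without heads, it is the strong growth condition, under which SGD converges linearly on strongly convex objectives [12].

Our constructions use several known tools:

- Algorithm 1 combines the exponential mechanism [13] with propose-test-release [14], following the restricted exponential mechanisms of [15, 16]. Scores defined by deleting users appear in [17].
- Algorithm 2 uses voting among subsamples [18] and rounding with shared randomness [6, 19].
- Algorithm 3 uses quantile clipping [20, 21].
- Theorem 6.2 uses Tardos's fingerprinting distribution [22], padded with unanimous coordinates as in [23].

The new ingredients are the deletion lemma for gradient diversity (Lemma 5.1), the scores built on it, and the losses of Theorem 6.2.

## 3 Federated Multi-task Learning

### 3.1 Federated MTL Setup

Client $i\in[M]$ has a loss $f_i(u,v_i)$. The vector $u\in\mathbb R^d$ is shared, and the head $v_i$ has arbitrary finite dimension. Throughout, each $f_i$ is bounded below and has an $L$-Lipschitz gradient. For $w=(u,v_1,\dots,v_M)$, put
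$$
f(w)=\frac1M\sum_i f_i(u,v_i),\qquad
\mathcal G(w)^2=\|\nabla_u f(w)\|^2+\frac1M\sum_i\|\nabla_v f_i(u,v_i)\|^2 .
$$
The quantity $\mathcal G$ is at least the Euclidean norm $\|\nabla f\|$ used in [1]. By Jensen's inequality,
$$
\mathcal G(w)^2\le \frac1M\sum_i\|\nabla f_i(u,v_i)\|^2. \tag{1}
$$

### 3.2 Privacy in Federated MTL

Two federations $D,D'$ are neighbors if they differ in one client's loss. An algorithm is $(\varepsilon,\delta)$-DP if its broadcast, which includes the final shared parameter $\hat u$, satisfies
$$\Pr_D[E]\le e^\varepsilon\Pr_{D'}[E]+\delta$$
for all neighbors and all events $E$. Each client computes its head from the broadcast and its own loss.

Privacy is required whether or not the diversity condition holds. It protects a client against any coalition of the others. Algorithms 1 and 2 trust the server, whereas [1] also lists the server as a possible adversary. Algorithm 3 needs only noisy sums.

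We take $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/2)$, where $\beta$ is a failure probability, and set
$$\Lambda=\varepsilon^{-1}\log\frac2{\delta\beta}\ \ge 2 .$$
The symbol $\bot$ denotes abstention, in which case the clients use $\hat u=0$.

### 3.3 Differentially Private Parameter Transfer

Define the *residual* of client $i$ and the *trimmed residuals* of the federation by
$$
r_i(u)=\inf_v\|\nabla f_i(u,v)\|,\qquad q_j(u)^2=\min_{I\subseteq[M],\ |I|\ge M-j}\ \frac1M\sum_{i\in I}r_i(u)^2 .
$$
Each $r_i$ is $L$-Lipschitz, and hence so is $q_0$.

**Algorithm 1 (trimmed residual selection).** The inputs are $L,R,\lambda,\zeta$ with $\rho:=\lambda\zeta/(LR)\in(0,1]$. Set
$$
\varepsilon'=\frac\varepsilon3,\quad J=\Big\lfloor\frac M{16\lambda}\Big\rfloor,\quad b=\frac{\varepsilon'J}{\log(5\lambda)},\quad
\gamma=\frac{48\lambda d\log(5\lambda)}{M\varepsilon},\quad\theta=\frac1{1+\gamma},\quad r=3R\rho^\theta .
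$$
Fix an $r$-net $\mathcal N$ of the ball of radius $R$, contained in that ball, with $|\mathcal N|\le(3R/r)^d$.

1. For $y\in\mathcal N$ and $0\le j\le4J$, compute
$$Q_j(y)=\inf_{\|u-y\|\le r}q_j(u),\qquad a_j(y)=\big(1+Q_j(y)^2/\zeta^2\big)^{-b},\qquad W_j=\sum_{y}a_j(y).$$
2. Let $t(D)$ be the largest $t\in\{0,\dots,J\}$ with $W_{3J+t}\le e^{\varepsilon'J}W_{J-t}$. If there is none, let $t(D)=-1$.
3. If $t(D)+\mathrm{Lap}(1/\varepsilon')\le J/2$, broadcast $\bot$.
4. Otherwise broadcast $\hat u=y$ with probability proportional to $P(y)=\sum_{j=0}^{3J}e^{-\varepsilon'j}a_j(y)$.
5. Client $i$ picks a head $\hat v_i$ with $\|\nabla f_i(\hat u,\hat v_i)\|\le r_i(\hat u)+Lr$.

Each net point is scored by the best point of its cell. This lets the scores be resolved at scale $\zeta$ while the net stays at the much coarser scale $r$.

**Algorithm 2 (restart, round and vote).** The inputs are $L,R,\lambda$, a strong convexity constant $c$, and a target distance $\tau\le R/2$. Set $\kappa=L/c$, $h_s=2^{-s}R$, and
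$$
S=\lceil\log_2(R/\tau)\rceil,\quad \nu=\lceil\log_2(2/\delta)\rceil,\quad n=\lceil4\nu\Lambda\rceil,\quad \Pi=8nSd/\beta,
$$
$$
m=\lceil8\lambda\kappa\log(\sqrt\kappa\,\Pi)\rceil,\qquad \xi=ch_S/\Pi .
$$
When queried at $u$, client $i$ runs gradient descent on its head from $0$ until $\|\nabla_vf_i(u,v)\|\le\xi/\kappa$. It then returns $\hat g_i(u)=\nabla_uf_i(u,v)$. These queries are evaluated confidentially, for example by a server that holds the losses. The intermediate points are not broadcast.

1. Draw $n$ secret lists, each of $m$ independent uniform client indices.
2. Draw independent uniform $\omega_1,\dots,\omega_S\in[0,1]^d$. Let $\mathrm{rd}_s$ round to the nearest point of $(h_s/\sqrt d)(\mathbb Z^d+\omega_s)$.
3. For each list, start at $u=0$. For $s=1,\dots,S$, apply $u\leftarrow u-\hat g_i(u)/(4\lambda L)$ for the indices $i$ of the list in order, and then set $u\leftarrow\mathrm{rd}_s(u)$. The final point is the list's vote.
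4. Let $n^*$ be the count of a most frequent vote. Broadcast that vote if $n^*+\mathrm{Lap}(\nu/\varepsilon)>n/2+\nu+(\nu/\varepsilon)\log(1/\delta)$, and broadcast $\bot$ otherwise.
5. Each client fits its head at $\hat u$ as above.

**Algorithm 3 (quantile-clipped descent).** The inputs are $L,\lambda,T$, a privacy parameter $\mu$, and numbers $0<\zeta\le B$. Set $N=1+\lceil\log_2(B/\zeta)\rceil$ and $\sigma=\sqrt{2T}/\mu$. In each of $T$ rounds, with $g_i=\nabla_uf_i(u,v_i)$:

1. For $l=0,\dots,N-1$, release $\#\{i:\|g_i\|>2^l\zeta\}$ plus independent $\mathsf N(0,N\sigma^2)$ noise.
2. Let $C=2^l\zeta$ for the least $l$ whose noisy count is at most $M/(24\lambda)$. Use $l=N-1$ if there is none.
3. Release $\hat g=\frac1M\big(\sum_i\mathrm{clip}_C(g_i)+2C\sigma Z\big)$, where $Z\sim\mathsf N(0,I_d)$.
4. Simultaneously update $u\leftarrow u-\hat g/L$ and $v_i\leftarrow v_i-\nabla_vf_i(u,v_i)/L$.

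## 4 Privacy Analysis

We first bound the effect of one client on the quantities in Algorithm 1.

**Lemma 4.1 (Sensitivity).** For neighbors $D,D'$, we have $a_j(y;D)\le a_{j+1}(y;D')$ and $|t(D)-t(D')|\le1$.

*Proof.* Take a set $I$ attaining $q_j(u;D)$ and remove the changed client from it. This shows $q_{j+1}(u;D')\le q_j(u;D)$, which gives the first claim.

If $t=t(D)\ge1$, then
$$W_{3J+t-1}(D')\le W_{3J+t}(D)\le e^{\varepsilon'J}W_{J-t}(D)\le e^{\varepsilon'J}W_{J-t+1}(D'),$$
so $t(D')\ge t(D)-1$. This inequality is trivial when $t(D)\le0$. Exchanging $D$ and $D'$ completes the proof. ∎

### 4.1 Privacy Accounting

**Theorem 4.1.**

(a) If $M\ge112\lambda\Lambda$, Algorithm 1 is $(\varepsilon,\delta)$-DP.

(b) If $M\ge25m\Lambda$, Algorithm 2 is $(\varepsilon,\delta)$-DP.

(c) Algorithm 3 is $\mu$-Gaussian DP.

*Proof.* (a) The hypothesis gives $J\ge7\Lambda-1\ge6\Lambda$. Hence
$$
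\varepsilon'J\ge2\log\frac2{\delta\beta},\qquad J\ge\frac M{32\lambda}. \tag{2}
$$
If $t(D)=-1$ or $t(D')=-1$, then both values are at most $0$. Both runs pass the test with probability at most $\frac12e^{-\varepsilon'J/2}\le\delta$, and the claim follows.

Suppose both values are nonnegative. Write $P_D(E)=\sum_{y\in E}P(y)$, $Z_D=P_D(\mathcal N)$ and $\delta_0=e^{-\varepsilon'J}$. Since $W_j$ is nondecreasing in $j$, we have $W_{3J}\le e^{\varepsilon'J}W_J$. Also $Z_D\ge e^{-\varepsilon'J}W_J$. Thus the terms with $j=3J$ have total mass at most $\delta_0Z_D$.

Applying Lemma 4.1 to the remaining terms gives
$$P_D(E)\le e^{\varepsilon'}P_{D'}(E)+\delta_0Z_D .$$
Exchanging $D,D'$ and taking $E=\mathcal N$ gives $(1-\delta_0)Z_{D'}\le e^{\varepsilon'}Z_D$. Therefore
$$\frac{P_D(E)}{Z_D}\le e^{2\varepsilon'}\frac{P_{D'}(E)}{Z_{D'}}+2\delta_0 .$$
The test is $\varepsilon'$-DP by Lemma 4.1. The total cost is $(3\varepsilon',2\delta_0)$, and $2\delta_0\le\delta$ by (2).

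(b) The changed client occurs in each list with probability at most $m/M$, independently across lists. Since $n/\nu\le4.5\Lambda$, it occurs in $\nu$ or more lists with probability at most
$$\Big(\frac{enm}{\nu M}\Big)^\nu\le2^{-\nu}\le\delta/2 .$$
Condition on the shifts and on lists outside this event. Then fewer than $\nu$ votes change.

If $n^*>n/2+\nu$ for either input, both inputs have the same majority vote. The output is then a fixed post-processing of an $\varepsilon$-DP Laplace test. Otherwise, each input releases a vote with probability at most $\delta/2$. The conditional algorithm is thus $(\varepsilon,\delta/2)$-DP, which proves (b).

(c) Given the earlier releases, the heads of the unchanged clients are identical under $D$ and $D'$. The count vector has sensitivity $\sqrt N$, and the clipped sum has sensitivity $2C$. Each of the $2T$ releases is therefore $(1/\sigma)$-Gaussian DP. Squared Gaussian DP parameters add under adaptive composition [24], giving $\sqrt{2T}/\sigma=\mu$. ∎

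## 5 Convergence Analysis

### 5.1 Assumptions

**Assumption 5.1 (Bounded Shared Gradient Diversity).** There are $\lambda\ge1$ and $\zeta\ge0$ such that, for all $w$,
$$\frac1M\sum_i\|\nabla_uf_i(u,v_i)\|^2\le\lambda\,\mathcal G(w)^2+\zeta^2 .$$

We read the condition of [1] with the standard normalization [11], in which the denominator is $\|\nabla_uf\|^2$. It then implies Assumption 5.1 with $\zeta=0$, and hence with every $\zeta>0$.

**Assumption 5.2 (Bounded Solution).** The objective $f$ has a stationary point $w^*$ whose shared part satisfies $\|u^*\|\le R$.

The next three assumptions are used only where stated.

**Assumption 5.3 (Bounded Shared Gradient).** $\|\nabla_uf_i\|\le B$ everywhere.

**Assumption 5.4 (Convexity).** Each $f_i$ is convex, and $f_i(u,\cdot)$ attains its minimum for every $u$.

**Assumption 5.5 (Strong Convexity).** $f$ is $c$-strongly convex for the norm $(\|u\|^2+\frac1M\sum_i\|v_i\|^2)^{1/2}$.

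Euclidean $c$-strong convexity, as assumed in [1], implies Assumption 5.5. The individual losses need not be convex.

### 5.2 Convergence Results

#### Stability under Deletion

**Lemma 5.1.** Under Assumption 5.1, for every $u$ and every $j\le M/(4\lambda)$,
$$q_0(u)^2+\zeta^2\le5\lambda\,\big(q_j(u)^2+\zeta^2\big).$$

*Proof.* Let $I$ attain $q_j(u)$ and fix $\eta>0$. For $i\in I$, choose $v_i$ with $\|\nabla f_i(u,v_i)\|^2\le r_i(u)^2+\eta$. For $i\notin I$, choose $v_i$ with $\|\nabla_vf_i(u,v_i)\|^2\le\eta$. Such a head exists because $f_i(u,\cdot)$ is smooth and bounded below. Put
$$
A^2=\frac1M\sum_{i\in I}\|\nabla_uf_i\|^2,\qquad V^2=\frac1M\sum_{i=1}^M\|\nabla_vf_i\|^2,\qquad E^2=\frac1M\sum_{i=1}^M\|\nabla_uf_i\|^2 .
$$
Then $A^2+V^2\le q_j(u)^2+\eta$. By Cauchy–Schwarz, $\|\nabla_uf\|\le A+\sqrt{j/M}\,E$. Assumption 5.1 now gives
$$
E^2\le\lambda\Big(2A^2+\frac{2j}ME^2+V^2\Big)+\zeta^2\le2\lambda\big(q_j(u)^2+\eta\big)+\frac{E^2}2+\zeta^2 .
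$$
Hence $q_0(u)^2\le E^2+V^2\le5\lambda(q_j(u)^2+\eta)+2\zeta^2$. Let $\eta\to0$. ∎

#### Convergence for Nonconvex Case

**Theorem 5.1 (Nonconvex Objectives).** Suppose Assumptions 5.1 and 5.2 hold, $0<\lambda\zeta\le LR$, and
$$M\ge\frac{112\,\lambda}{\varepsilon}\log\frac2{\delta\beta}.$$
Then Algorithm 1 is $(\varepsilon,\delta)$-DP, and with probability at least $1-\beta$,
$$
\mathcal G(\hat w)\le11LR\Big(\frac{\lambda\zeta}{LR}\Big)^\theta,\qquad\theta=\Big(1+\frac{48\lambda d\log(5\lambda)}{M\varepsilon}\Big)^{-1}.
$$

*Proof.* Privacy is Theorem 4.1(a).

*The test passes.* Since $4J\le M/(4\lambda)$, we may take infima over each cell in Lemma 5.1. This gives
$$
a_0(y)\le a_j(y)\le(5\lambda)^ba_0(y)=e^{\varepsilon'J}a_0(y)\qquad(0\le j\le4J). \tag{3}
$$
Thus $W_{4J}\le e^{\varepsilon'J}W_0$, so $t(D)=J$. By (2), the algorithm abstains with probability $\frac12e^{-\varepsilon'J/2}\le\beta/2$.

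*The sampled cell is good.* At $w^*$ all head gradients vanish, so Assumption 5.1 gives $q_0(u^*)\le\zeta$. A net point $y^*$ within distance $r$ of $u^*$ therefore has $a_0(y^*)\ge2^{-b}$. By (3), Step 4 selects $y$ with probability at most
$$
\frac{P(y)}{P(y^*)}\le\Big(\frac{10\lambda}{1+Q_0(y)^2/\zeta^2}\Big)^b .
$$
A union bound shows that, except with probability $\beta/2$,
$$Q_0(\hat u)^2\le10\lambda\zeta^2\,(2|\mathcal N|/\beta)^{1/b}.$$
By (2), we have $(2/\beta)^{1/b}\le\sqrt{5\lambda}$ and $d/(2b)\le\gamma$. Also $|\mathcal N|\le\rho^{-\theta d}$ and $\theta\gamma=1-\theta$. Hence
$$Q_0(\hat u)\le5\lambda\zeta\,\rho^{-\theta\gamma}=5LR\rho^\theta .$$

*Personalization.* By (1), Step 5 and the Lipschitz property of $q_0$,
$$\mathcal G(\hat w)\le q_0(\hat u)+Lr\le Q_0(\hat u)+2Lr\le11LR\rho^\theta .\qquad∎$$

Under the diversity condition of [1], the algorithm may be run with any $\zeta>0$. Neither $\theta$ nor the required number of clients depends on $\zeta$. **Every positive accuracy is therefore attainable with the same $O(\lambda\Lambda)$ clients and the same privacy budget, in every dimension.** No bound on the gradients is needed.

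With more clients, a first-order method applies.

**Theorem 5.2 (Nonconvex Objectives, First-Order Method).** Suppose Assumptions 5.1 and 5.3 hold. Let $\Delta=f(w^0)-\inf f$ and $\bar d=2d+3N\log(4TN/\beta)$. If $M\ge160\lambda\sqrt{T\bar d}/\mu$, then with probability at least $1-\beta$, Algorithm 3 satisfies
$$\frac1T\sum_{t=0}^{T-1}\mathcal G(w^t)^2\le\frac{8L\Delta}{3T}+\frac{\zeta^2}{3\lambda}.$$

*Proof.* We use Gaussian tails and the bound $\Pr[\|Z\|^2>2d+3x]\le e^{-x}$ [25]. With probability $1-\beta$, every count error is at most $\sigma\sqrt{\bar d}\le M/(112\lambda)$, and every $Z$ has norm at most $\sqrt{\bar d}$. Work on this event.

Fix a round and put $\Gamma^2=\mathcal G^2+\zeta^2/\lambda$, so that $\frac1M\sum_i\|g_i\|^2\le\lambda\Gamma^2$. The top level has true count zero, so some level passes Step 2. At most $M/(16\lambda)$ clients are then clipped. By Cauchy–Schwarz, the clipping bias is at most $\Gamma/4$.

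Either $C=\zeta$, or more than $M/(48\lambda)$ gradients have norm above $C/2$. In both cases $C\le14\lambda\Gamma$. The noise in $\hat g$ thus has norm at most $2C\sigma\sqrt{\bar d}/M\le\Gamma/4$. Smoothness gives
$$
f(w^{t+1})\le f(w^t)-\frac{\mathcal G^2}{2L}+\frac{\|\hat g-\nabla_uf\|^2}{2L}\le f(w^t)-\frac{3\mathcal G^2}{8L}+\frac{\zeta^2}{8\lambda L}.
$$
Sum over $t$. ∎

With the largest permitted $T$, the root-mean-square gradient norm is $\tilde O(\lambda\sqrt{L\Delta d}/(M\mu))+\zeta/\sqrt{3\lambda}$. The privacy term has exponent $1$, compared with $2/3$ in [2, 3].

#### Convergence for Convex Case

Let $\phi_i(u)=\min_vf_i(u,v)$, attained at $v_i(u)$. Put $g_i(u)=\nabla_uf_i(u,v_i(u))$ and $\Phi=\frac1M\sum_i\phi_i$. Holding the head fixed gives
$$
\phi_i(u')\le\phi_i(u)+\langle g_i(u),u'-u\rangle+\tfrac L2\|u'-u\|^2. \tag{4}
$$
A convex function with such upper bounds is differentiable, has the indicated gradient, and is $L$-smooth. So whenever $\Phi$ is convex, $\nabla\Phi=\frac1M\sum_ig_i$. Evaluating Assumption 5.1 at the heads $v_i(u)$ then gives
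$$
\frac1M\sum_i\|g_i(u)\|^2\le\lambda\|\nabla\Phi(u)\|^2+\zeta^2. \tag{5}
$$

**Theorem 5.3 (Convex Objectives).** Add Assumption 5.4 to the hypotheses of Theorem 5.1. Run Algorithm 1 on the head-free losses $\phi_i$, and set $\hat v_i=v_i(\hat u)$. With probability at least $1-\beta$,
$$f(\hat w)-f^*\le22LR^2\Big(\frac{\lambda\zeta}{LR}\Big)^\theta .$$

*Proof.* Each $\phi_i$ is convex, so by (4) it is $L$-smooth with gradient $g_i$. By (5), Theorem 5.1 applies and bounds $\|\nabla\Phi(\hat u)\|$. Convexity gives $f(\hat w)-f^*=\Phi(\hat u)-\Phi(u^*)\le2R\|\nabla\Phi(\hat u)\|$. ∎

#### Convergence for Strongly Convex Case

**Theorem 5.4 (Strongly Convex Objectives).** Suppose Assumptions 5.1, 5.2 and 5.5 hold with $\zeta\le\xi$. In particular, $\zeta=0$ is allowed. Suppose
$$
M\ge25m\Lambda=O\Big(\lambda\kappa\Lambda\,\log\frac{\kappa d\Lambda\log(2R/\tau)}{\beta}\Big).
$$
Then Algorithm 2 is $(\varepsilon,\delta)$-DP and makes $nmS$ client queries. With probability at least $1-\beta$, it returns $\hat w$ with $\|\hat u-u^*\|\le\tau$ and $f(\hat w)-f^*\le L\tau^2$.

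*Proof.* Privacy is Theorem 4.1(b).

*One epoch.* The function $\Phi$ is $c$-strongly convex and $L$-smooth. Each $f_i(u,\cdot)$ is $c$-strongly convex, so $\|\hat g_i(u)-g_i(u)\|\le\xi$. Let $\eta=1/(4\lambda L)$. For one step with a uniformly random client, (4) and (5) give
$$
\begin{aligned}
\mathbb E\,\Phi(u^+)&\le\Phi(u)-\eta\|\nabla\Phi\|^2+\eta\xi\|\nabla\Phi\|+L\eta^2\big(\lambda\|\nabla\Phi\|^2+\zeta^2+\xi^2\big)\\
&\le\Phi(u)-\tfrac\eta2\|\nabla\Phi\|^2+\tfrac32\eta\xi^2 .
\end{aligned}
$$
Now use $\|\nabla\Phi\|^2\ge2c(\Phi-f^*)$ and iterate. The point $\tilde u$ reached after $m$ steps from $u$ satisfies
$$
\mathbb E\|\tilde u-u^*\|^2\le\kappa e^{-m/(4\lambda\kappa)}\|u-u^*\|^2+3\xi^2/c^2. \tag{6}
$$

*Reusing the lists.* Define $u_0^\circ=0$ and $u_s^\circ=\mathrm{rd}_s(u^*)$. Then $\|u_s^\circ-u^*\|\le h_s$, and these points are independent of the lists.

For a given list, let $\tilde u_s$ be the result of its $m$ steps started at $u_{s-1}^\circ$. By (6), $\mathbb E\|\tilde u_s-u^*\|\le4h_s/\Pi$. The shift $\omega_s$ is independent of $\tilde u_s$, so
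$$
\Pr[\mathrm{rd}_s(\tilde u_s)\ne u_s^\circ]\le\frac{\sqrt d}{h_s}\,\mathbb E\|\tilde u_s-u^*\|_1\le\frac{4d}\Pi=\frac\beta{2nS}.
$$
With probability $1-\beta/2$, none of these $nS$ events occurs. By induction on $s$, every run then follows $u_1^\circ,\dots,u_S^\circ$, and the vote is unanimous.

*Release.* Since $n/2\ge\nu+\nu\Lambda$, a unanimous vote is released with probability at least $1-\beta/2$. It lies within $h_S/2\le\tau/2$ of $u^*$. The inexact heads add at most $\xi^2/(2c\kappa^2)\le L\tau^2/2$ to the objective. Hence $f(\hat w)-f^*\le L\tau^2/8+L\tau^2/2\le L\tau^2$. ∎

For $\zeta=0$, the error attainable by this algorithm is doubly exponentially small in $M/(\lambda\kappa\Lambda)$.

## 6 Privacy versus Utility

The following lower bounds hold for all private algorithms, whatever their running time. In both constructions the heads enter only through a separate term $\frac L2\|v_i\|^2$, which we suppress.

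### 6.1 Number of Clients

**Theorem 6.1.** Let $\delta\le M^{-2}$, and suppose $K:=\lceil M/\lambda\rceil<\frac1{2\varepsilon}\log\frac1{16\delta}$. For every $(\varepsilon,\delta)$-DP algorithm, there is a quadratic federation on which
$$\Pr\big[\mathcal G(\hat w)\ge LR\sqrt\delta/(2\lambda)\big]\ge1/2 .$$
This federation satisfies Assumption 5.1 with $\zeta=0$, Assumptions 5.2 and 5.4, and Assumption 5.5 with $c=L/\lambda$.

*Proof.* This is a packing argument. In $D_a$, the first $K$ clients hold $\frac L2\|u-a\|^2$ and the others hold $0$. The diversity ratio is $M/K\le\lambda$, and $\mathcal G\ge(L/\lambda)\|u-a\|$.

Place $n=\lceil\delta^{-1/2}\rceil$ points at spacing $2R/n$ on a diameter of the ball of radius $R$. The events $E_a=\{\|\hat u-a\|<R/n\}$ are disjoint, so one of them has probability at most $\sqrt\delta$ under $D_0$. For that $a$, group privacy gives
$$\Pr_{D_a}[E_a]\le e^{K\varepsilon}(\sqrt\delta+K\delta)\le2\sqrt\delta\,e^{K\varepsilon}<1/2 .$$
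Outside $E_a$, we have $\mathcal G(\hat w)\ge LR/(\lambda n)\ge LR\sqrt\delta/(2\lambda)$. ∎

Together with Theorem 5.1, this shows that the noise floor disappears at $M=\Theta(\lambda\log(1/\delta)/\varepsilon)$.

### 6.2 Tolerance to Heterogeneity

With few clients, Theorem 5.1 needs $\zeta$ to be exponentially small in $d$. This is unavoidable, even for convex losses.

**Theorem 6.2.** Let $\lambda\ge36$, $K=\lceil36M/\lambda\rceil$ and $\delta\le(60K)^{-2}$. Suppose
$$x:=\frac d{32000\,K^2\varepsilon^2}\ge192,\qquad\zeta\ge23LR\,e^{-x/48}.$$
For every $(\varepsilon,\delta)$-DP algorithm, there is a federation satisfying Assumptions 5.1, 5.2 and 5.4 on which
$$\Pr\big[\mathcal G(\hat w)\ge LR/(20\lambda)\big]\ge1/5 .$$

*Proof.* By rescaling, take $L=1$ and $R=\sqrt d$. Put $h=d/x$.

**Step 1: the losses.** Let $\mathrm{hub}(t)=t^2/2$ for $|t|\le1$, and $\mathrm{hub}(t)=|t|-1/2$ otherwise. For $z\in\{\pm1\}^d$, define
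$$\ell_z(u)=\sum_{j=1}^d\Big[\mathrm{hub}(u_j-z_j)+\tfrac12(|u_j|-1)_+^2\Big].$$
This function is convex, nonnegative and $2$-smooth. We claim that
$$
\tfrac23\ell_z\le\|\nabla\ell_z\|^2\le4\ell_z. \tag{7}
$$
The upper bound follows from smoothness and nonnegativity. For the lower bound, fix a coordinate and put $y=(|u_j|-1)_+$. The derivatives of its two summands never have opposite signs. If $|u_j-z_j|\le1$, the coordinate's value is at most half its squared derivative. Otherwise the derivative has absolute value $1+y$, and the value is at most $\frac32+y+\frac{y^2}2\le\frac32(1+y)^2$.

Let $\chi(y)=e^y$ for $y\le0$, and $\chi(y)=1+y$ for $y\ge0$. Define
$$
\psi(t)=\frac1x\,\chi\Big(\frac{\min\{t,d/8\}-d/16}{3h}\Big),\qquad F_z(u)=\int_0^{\ell_z(u)}\psi(t)\,dt .
$$
The function $\psi$ is positive and nondecreasing, so $F_z$ is convex. We have $\psi\le\frac1{192}+\frac1{48}$ and $\psi'\le\frac1{3d}$, and $\psi'$ vanishes beyond $d/8$. By (7), the Hessian of $F_z$ has norm at most $\frac16+2(\frac1{192}+\frac1{48})<1$ almost everywhere. So $F_z$ is $1$-smooth.

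Give clients $i\le K$ the losses $F_{z_i}$, and give the others $0$. Projection onto $[-1,1]^d$ does not increase any loss, so Assumption 5.2 holds.

**Step 2: diversity.** Call the federation *clustered* if $z_1,\dots,z_K$ all agree outside a set of at most $h$ coordinates. Write $\ell_i=\ell_{z_i}$. For a clustered federation,
$$|\ell_i-\ell_{i'}|\le2h,\qquad\|\nabla\ell_i-\nabla\ell_{i'}\|\le2\sqrt h .$$
Since $\log\psi$ is $\frac1{3h}$-Lipschitz, at any $u$ the values $\psi(\ell_i(u))$ lie in $[\omega,2\omega]$, where $\omega$ is their minimum.

Suppose first that $\ell_1(u)\ge24h$. By (7), $G=\nabla\ell_1(u)$ has norm at least $4\sqrt h$. Hence $\|\nabla\ell_i\|\le\frac32\|G\|$ and $\langle\nabla\ell_i,G\rangle\ge\frac12\|G\|^2$. It follows that
$$
\|\nabla_uf\|\ge\frac{K\omega\|G\|}{2M},\qquad\frac1M\sum_i\|\nabla_uf_i\|^2\le\frac{9K\omega^2\|G\|^2}M\le\lambda\|\nabla_uf\|^2. \tag{8}
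$$

Suppose instead that $\ell_1(u)<24h$. Then every $\ell_i(u)\le26h$. Using $\chi(y)\le e^y$, (7) and $x\ge192$,
$$\|\nabla_uf_i\|\le x^{-1}e^{26/3-x/48}\cdot2\sqrt{26h}\le23\sqrt d\,e^{-x/48}\le\zeta .$$
So every clustered federation satisfies Assumption 5.1.

Let $s_j=1$ if $\hat u_j>0$, and $s_j=-1$ otherwise. If $s$ and $z_1$ differ in at least $d/4$ coordinates, then $\ell_1(\hat u)\ge d/8\ge24h$. In that case $\omega\ge1/96$ and $\|G\|\ge\sqrt{d/12}$. For a clustered federation, (8) then gives $\mathcal G(\hat w)\ge\sqrt d/(20\lambda)$. It remains to show that this many sign errors are likely.

**Step 3: fingerprinting.** Let $q=1/(20x)$ and $m=qd=(40K\varepsilon)^2$. Put each coordinate in a set $A$ independently with probability $q$. For $j\in A$, draw $p_j$ from the density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. For $j\notin A$, draw $p_j$ uniformly from $\{0,1\}$. Given $p$, let $z_{ij}=1$ with probability $p_j$, independently.

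Define the polynomial $e_j(t)=\mathbb E[s_j\mid p_j=t]$, and put
$$
Y_{ij}=\frac{\mathbf 1\{z_{ij}=1\}-p_j}{\sqrt{p_j(1-p_j)}}\quad(j\in A),\qquad X_i=\sum_{j\in A}s_jY_{ij}.
$$
Differentiating the Bernoulli likelihood gives $\mathbb E[s_j\sum_iY_{ij}\mid p_j=t]=\sqrt{t(1-t)}\,e_j'(t)$ for $t\in(0,1)$. Integrating against the density of $p_j$,
$$
\sum_{i\le K}\mathbb EX_i=\frac q\pi\sum_j\big(e_j(1)-e_j(0)\big). \tag{9}
$$

Now condition on $p$. Define $X_i'$ like $X_i$, but compute $s$ from the federation in which $z_i$ is replaced by an independent copy. Then
$$\mathbb EX_i'=0,\qquad\mathbb EX_i'^2=|A|,\qquad\mathbb EX_i^2\le|A|^2 .$$
The laws of $X_i$ and $X_i'$ satisfy the DP inequality in both directions. Integrate their tails up to a level $U$, and use $(y-U)_+\le y^2/(4U)$ beyond it. This gives
$$\mathbb EX_i\le(e^\varepsilon-e^{-\varepsilon})\,\mathbb E(X_i')_++2\delta U+\frac{|A|^2}{2U}.$$
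Here $\mathbb E(X_i')_+\le\sqrt{|A|}/2$. Taking $U=|A|/(2\sqrt\delta)$ yields $\mathbb EX_i\le1.2\,\varepsilon\sqrt{|A|}+2\sqrt\delta\,|A|$. This bound also holds when $A$ is empty.

Average over $p$ and substitute into (9):
$$\sum_j\big(e_j(1)-e_j(0)\big)\le\frac{\pi K}q\big(1.2\,\varepsilon\sqrt m+2\sqrt\delta\,m\big)\le\pi d\Big(\frac3{100}+\frac1{30}\Big)\le\frac d5 .$$
Consequently,
$$\mathbb E\langle s,z_1\rangle\le\frac{1-q}2\sum_j\big(e_j(1)-e_j(0)\big)+qd\le0.11\,d .$$

The number of sign errors thus has mean at least $0.445d$ and never exceeds $d$. It is therefore at least $d/4$ with probability at least $0.26$. By Markov's inequality, $|A|\le h$ with probability at least $0.95$. Both events hold with probability at least $0.21$, so some clustered federation has failure probability at least $1/5$. ∎

To compare the bounds, recall that $k=M\varepsilon/\lambda$, and take the target error to be below $LR/(20\lambda)$.

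- By Theorem 5.1, it suffices that $\log(LR/\zeta)\gtrsim(1+d/k)\log^2\lambda$.
- By Theorem 6.2, in its range of parameters, it is necessary that $\log(LR/\zeta)\gtrsim d/k^2$.

At the optimal client count $k=\Theta(\log(1/\delta))$, both thresholds equal $d$ up to factors polylogarithmic in $\lambda$ and $1/\delta$.

## 7 Conclusion

Under bounded gradient diversity, the noise floor in private federated MTL is not forced by privacy of the broadcast. It disappears at $\Theta(\lambda\log(1/\delta)/\varepsilon)$ clients, for nonconvex, convex and strongly convex objectives, in every dimension. At that number of clients, the tolerable additive heterogeneity is $\exp(-\tilde\Theta(d))$.

Two questions remain open. For larger federations, our upper and lower bounds on the logarithm of the tolerable heterogeneity differ by a factor of about $M\varepsilon/\lambda$. We also do not know whether the nonconvex guarantee of Theorem 5.1 can be attained efficiently.

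## References

1. H. Wu, C. Chen, L. Wang. A theoretical perspective on differentially private federated multi-task learning. arXiv:2011.07179, 2020.
2. R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
3. H. Tran, A. Cutkosky. Momentum aggregation for private non-convex ERM. NeurIPS, 2022.
4. A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. ICML, 2024.
5. H. Asi, K. Chadha, G. Cheng, J. Duchi. Private optimization in the interpolation regime: faster rates and hardness results. ICML, 2022.
6. B. Ghazi, R. Kumar, P. Manurangsi. User-level private learning via correlated sampling. NeurIPS, 2021.
7. S. Narayanan, V. Mirrokni, H. Esfandiari. Tight and robust private mean estimation with few users. ICML, 2022.
8. M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.
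9. P. Jain, J. Rush, A. Smith, S. Song, A. Thakurta. Differentially private model personalization. NeurIPS, 2021.
10. A. Bietti, C.-Y. Wei, M. Dudík, J. Langford, Z. S. Wu. Personalization improves privacy-accuracy tradeoffs in federated learning. ICML, 2022.
11. F. Haddadpour, M. Mahdavi. On the convergence of local descent methods in federated learning. arXiv:1910.14425, 2019.
12. S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.
13. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
14. C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
15. G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS, 2021.
16. K. Amin, M. Joseph, M. Ribero, S. Vassilvitskii. Easy differentially private linear regression. ICLR, 2023.
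17. J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS, 2022.
18. A. Thakurta, A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT, 2013.
19. R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC, 2022.
20. G. Andrew, O. Thakkar, H. B. McMahan, S. Ramaswamy. Differentially private learning with adaptive clipping. NeurIPS, 2021.
21. E. Shulgin, P. Richtárik. On the convergence of DP-SGD with adaptive clipping. arXiv:2412.19916, 2024.
22. G. Tardos. Optimal probabilistic fingerprint codes. Journal of the ACM, 2008.
23. N. Peter, E. Tsfadia, J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT, 2024.
24. J. Dong, A. Roth, W. Su. Gaussian differential privacy. Journal of the Royal Statistical Society B, 2022.
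25. B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Annals of Statistics, 2000.
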